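# An Exact Convergence Criterion for the Distributed Fixed Point Method, and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed fixed point method DFIX solves a nonsingular system $y=My+d$ on a network in which each node holds one equation. It is known to converge when $\|M\|_\infty<1$. For every strongly connected directed graph of available links, we characterize the matrices $M$ for which it converges under all choices of time-varying weights, assuming self-loops, uniformly positive weights on active links, and connectivity over bounded intervals. The diagonal entries of $M$ must lie in $(-1,1)$, and the product of the single-coordinate updates along every closed walk must have spectral radius at most one. Convergence is then linear. The criterion is explicit for several classes. For instance, distributed Jacobi on a directed ring is governed by the Gauss–Seidel matrix. In general the criterion cannot be checked. On any fixed undirected graph having a spanning tree with at least 592 leaves, convergence for all such weights is undecidable, even for rational matrices with zero diagonal, $\rho(M)<1$, and $\|M\|_\infty$ arbitrarily close to one.

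## 1 Introduction

We study a linear system $Ay=b$ of order $n$, written in the fixed point form
$$y=My+d, \tag{1}$$
where $I-M$ is nonsingular. Node $i$ of a network knows row $i$ of $M$ and the entry $d_i$, and every node has to find the whole solution $y^*$. Jakovetić, Krejić, Krklec Jerinkić, Malaspina and Micheletti [8] introduced the method DFIX for this purpose. Each node relaxes its own equation and then averages its estimate with those of its neighbours. They proved linear convergence on fixed and time-varying directed networks when $\|M\|_\infty<1$.

In the two classical settings the exact condition is known. The centralized iteration converges if and only if $\rho(M)<1$. The asynchronous iteration converges under all delays if and only if $\rho(|M|)<1$, by the theorem of Chazan and Miranker [6]. We ask for the corresponding theorem for DFIX.

The available results concern sufficient conditions on the local maps, or other algorithms. For the projection method of Mou, Liu and Morse [13], exact conditions on the graph sequence are known [12]. There the local maps are orthogonal projections, so stability is not at issue. Fullmer and Morse [7] allow paracontractions in a common $p$-norm, $1<p<\infty$, with weights from a finite set. After a change of variables, this covers DFIX for positive definite systems. Li, Meng and Xie [11] treat nonexpansive operators on a Hilbert space by a related method. Belgioioso et al. [1] give necessary and sufficient conditions for Mann iterations of a single linear operator.

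Our first result, Theorem 1, is a necessary and sufficient condition for every strongly connected graph of available links. Apart from a restriction on the diagonal of $M$, DFIX converges for all admissible time-varying weights exactly when no closed walk in the graph gives an exponentially unstable relaxation order. These orders may oscillate forever, and the local maps need not be paracontractions or even share a norm. Averaging turns the absence of exponential growth into linear convergence. The condition $\rho(M)<1$ is neither necessary nor sufficient.

Our second result, Theorem 2, shows that no finitely checkable condition can replace this one. For $\|M\|_\infty\le1$ and zero diagonal, convergence always holds. For $\|M\|_\infty\le1+\zeta$, with any fixed $\zeta>0$, it is undecidable on large complete graphs, stars, and many other networks. The proof also shows that boundedness of scalar Gauss–Seidel relaxation under arbitrary update orders is undecidable in a fixed dimension.

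For general matrices, Blondel and Tsitsiklis [4] proved that boundedness of all products is undecidable. Blondel and Canterini [3] fixed the dimension, and Shevchenko, Liu and Liu [15] recently treated continuous time. We follow [4] in starting from probabilistic automata and feeding an output back into a marginally stable system. Those reductions let the switching signal apply a whole matrix at once. Here it changes one scalar at a time, in any order, so the system itself has to enforce the intended order. Stability without synchronization has been studied by Kozyakin [9], who showed that it is not a semialgebraic property, and by Chang, Jungers and Blondel [5]. We know of no earlier undecidability result for single-coordinate updates.

Section 2 fixes the model. Section 3 proves the criterion and evaluates it for four classes of problems. Section 4 proves undecidability. Examples are given in Section 5 and conclusions in Section 6.

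## 2 Preliminaries

Let $\mathbf e_i$ be the $i$-th unit vector, let $H=I-M$, and let $H_i$ be the $i$-th row of $H$. The matrix
$$\widehat M_i=I-\mathbf e_iH_i$$
replaces coordinate $i$ of a vector $x$ by $(Mx)_i$ and keeps the other coordinates. In DFIX, node $i$ holds $x_i^k\in\mathbb R^n$ and computes
$$x_i^{k+1}=\sum_j w_{ij}^k\big(\widehat M_jx_j^k+d_j\mathbf e_j\big).$$
The stacked error $E^k=(x_1^k-y^*;\dots;x_n^k-y^*)$ satisfies
$$E^{k+1}=(W^k\otimes I)\operatorname{diag}(\widehat M_1,\dots,\widehat M_n)E^k. \tag{2}$$

**Assumption A1.** The matrix $H$ is nonsingular. The graph $\mathcal G$ of available links is directed and strongly connected, with a self-loop at every node. An edge $(j,i)$ means that $j$ can send to $i$.

**Assumption A2.** Each $W^k$ is row stochastic with positive diagonal. If $w^k_{ij}\ne0$, then $(j,i)$ is an edge of $\mathcal G$ and $w^k_{ij}\ge w_{\min}>0$.

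**Assumption A3.** The edges used in any $\bar m$ consecutive iterations form a strongly connected graph on all $n$ nodes.

We assume A1 throughout. A sequence $\{W^k\}$ is *admissible* if it satisfies A2 and A3 for some $w_{\min}$ and $\bar m$. For complete $\mathcal G$, this is the time-varying setting of [8].

**Definition 1.** The matrix $M$ is *$\mathcal G$-convergent* if $E^k\to0$ for every admissible sequence and every starting point.

**Definition 2.** A *closed walk* is a sequence $\Gamma=(i_1,\dots,i_l)$, $l\ge1$, such that $(i_1,i_2),\dots,(i_l,i_1)$ are edges of $\mathcal G$. We put $\widehat M_\Gamma=\widehat M_{i_l}\cdots\widehat M_{i_1}$.

By induction, $\widehat M_j^{\,t}=I-(1+m_{jj}+\dots+m_{jj}^{t-1})\mathbf e_jH_j$. Thus, if $|m_{jj}|<1$,
$$\widehat M_j^{\,t}\longrightarrow P_j:=I-(1-m_{jj})^{-1}\mathbf e_jH_j,\qquad \widehat M_jP_j=P_j. \tag{3}$$

**Lemma 1.** Let $U$ be an irreducible row stochastic matrix and let $T_j=I-c_j\mathbf e_jH_j$. Then $1$ is an eigenvalue of $(U\otimes I)\operatorname{diag}(T_1,\dots,T_n)$ if and only if some $c_j$ is zero.

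*Proof.* If $c_j=0$, the vector with all blocks equal to $H^{-1}\mathbf e_j$ is fixed.

Conversely, let all $c_j\neq0$ and suppose that $y_i=\sum_ju_{ij}T_jy_j$ for all $i$. Fix $r$ and put $g_j=(y_j)_r$. Then $g=Ug-c_r(H_ry_r)U\mathbf e_r$. Multiplication by the positive stationary distribution of $U$ gives $H_ry_r=0$. Hence $g=Ug$, so $g$ is constant. As $r$ is arbitrary, all $y_j$ equal one vector $y$ with $Hy=0$. Therefore $y=0$. ∎

## 3 Convergence criterion

**Theorem 1.** Under Assumption A1, the following are equivalent.

(a) $M$ is $\mathcal G$-convergent.

(b) For every $w_{\min}$ and $\bar m$ there are $C$ and $\sigma<1$ such that $\|E^k\|_\infty\le C\sigma^k\|E^0\|_\infty$ for all sequences satisfying A2 and A3.

(c) $|m_{ii}|<1$ for every $i$, and $\rho(\widehat M_\Gamma)\le1$ for every closed walk $\Gamma$ in $\mathcal G$.

If some $\rho(\widehat M_\Gamma)>1$, the error can grow exponentially under a periodic admissible sequence that uses every link at every iteration. For undirected $\mathcal G$, its matrices can be taken symmetric.

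*Proof.* Clearly (b) implies (a).

**(a) implies (c).** Fix a stochastic matrix $U$ whose graph is exactly $\mathcal G$, symmetric if $\mathcal G$ is undirected. Suppose that $\rho(\widehat M_\Gamma)>1$, and put $i_{l+1}=i_1$. Let $\Pi^r$ be the identity with row $i_{r+1}$ replaced by $\mathbf e_{i_r}^T$. In the undirected case, use instead the permutation matrix that swaps $i_r$ and $i_{r+1}$.

Apply (2) with $\Pi^1,\dots,\Pi^l$. In the resulting product, block row $i_1$ has $\widehat M_\Gamma$ on the diagonal and zeros elsewhere. So the product has spectral radius greater than one. This remains true for the weights $(1-\gamma)\Pi^r+\gamma U$ with small $\gamma>0$. Their periodic repetition is admissible. This proves the walk condition and the last assertion of the theorem.

The walk $(i)$ gives $|m_{ii}|\le1$. If $m_{ii}=-1$, then $v=H^{-1}\mathbf e_i$ satisfies $\widehat M_j^2v=v$ for every $j$. Alternating the weights $I$ and $U$ returns the error $(v;\dots;v)$ to itself, contrary to (a).

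Suppose that $m_{ii}=1$. Let $T(s)$ be the matrix in (2), with weights $U$ and with $\widehat M_i$ replaced by $I-s\mathbf e_iH_i$. For an integer $s\ge1$, the replacement equals $\widehat M_i^{\,s}$. Hence $\operatorname{tr}T(s)^l$ is a nonnegative combination of traces of closed-walk products, with total weight $\operatorname{tr}U^l\le n$. Its modulus is therefore at most $n^2$. Being a polynomial in $s$, it is constant. Thus $T(0)$ and $T(1)$ have the same eigenvalues, which contradicts Lemma 1.

**(c) implies (b).** We first construct norms. Their existence is the classical boundedness of irreducible semigroups (see [2, 14]), applied to a Kronecker lifting of the kind used for constrained switching [10].

To each walk $(i_1,\dots,i_{l+1})$, $l\ge0$, associate the matrix
$$\mathbf e_{i_{l+1}}\mathbf e_{i_1}^T\otimes\widehat M_{i_l}\cdots\widehat M_{i_1}.$$
These matrices and $0$ form a semigroup $\mathcal S$. By (c), all of them have spectral radius at most one. The matrix in (2) is $\sum w^k_{ij}S_{ij}$, where $S_{ij}=\mathbf e_i\mathbf e_j^T\otimes\widehat M_j$.

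Take a maximal chain of $\mathcal S$-invariant subspaces of $\mathbb C^{n^2}$. The matrices in (2) are uniformly bounded, and block triangular with respect to this chain. It therefore suffices to prove uniform geometric decay on each successive quotient $V$. We keep the same symbols for the induced operators.

The span of $\mathcal S$ is an irreducible algebra on $V$ containing the identity. By Burnside's theorem it contains every operator on $V$. Since $|\operatorname{tr}(SS')|\le\dim V$ for all $S,S'\in\mathcal S$, the semigroup is bounded on $V$. Hence there is a norm $|\cdot|$ in which all its elements are nonexpansive. For $x\in V$, write $x_i=(\mathbf e_i\mathbf e_i^T\otimes I)x$ and $\|x\|=\max_i|x_i|$. The iteration on $V$ is
$$x_i^{k+1}=\sum_jw_{ij}^kS_{ij}x_j^k, \tag{4}$$
and $\|x^k\|$ is nonincreasing.

For fixed $w_{\min}$ and $\bar m$, the admissible sequences form a compact, shift-invariant set. It is thus enough to find $K$ such that every $K$-step product has norm less than one. If there is no such $K$, compactness gives one admissible sequence and one trajectory with $\|x^k\|=1$ for all $k$. We show that this is impossible.

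Along a subsequence of indices $k$, choose a fixed node $i$ and real-linear functionals $f_k\to f$ of norm one with $f_k(x_i^k)=1$. By (4), $x_i^k$ is a convex combination, with positive coefficients, of the vectors
$$S_{j_kj_{k-1}}\cdots S_{j_1j_0}x^0_{j_0},\qquad j_k=i,\quad w^t_{j_{t+1}j_t}>0\ \ (0\le t<k).$$
Each has norm at most one. So $f_k$ equals one on each of them.

The edges used infinitely often form a strongly connected graph $\mathcal G_\infty$. Fix a walk $(i_1,\dots,i_{l+1})$ in $\mathcal G_\infty$ ending at $i$, and an integer $t$. For all large $k$, one of the sequences $(j_0,\dots,j_k)$ above follows this walk and waits at least $t$ steps at each node. Indeed, self-loops are always present, and each required edge eventually returns.

Let $\bar S_{rj}$ be induced by $\mathbf e_r\mathbf e_j^T\otimes P_j$. This matrix preserves the chain, since it is a limit of elements of $\mathcal S$. Letting $k$ and $t$ tend to infinity and using (3), we obtain
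$$f\big(\bar S_{ii}\,\bar S_{i_{l+1}i_l}\cdots\bar S_{i_2i_1}x^0\big)=1. \tag{5}$$
Choose a stochastic matrix $U$ with graph $\mathcal G_\infty$ and put $T=\sum u_{rj}\bar S_{rj}$. Averaging (5) over the walks gives $f(\bar S_{ii}T^lx^0)=1$ for all $l\ge1$. Since $T$ is nonexpansive, the Cesàro means of $T^lx^0$ have a limit point, and it is a nonzero fixed vector of $T$. But $T$ is induced by $(U\otimes I)\operatorname{diag}(P_1,\dots,P_n)$, which has no eigenvalue $1$ by Lemma 1. This is the required contradiction. ∎

**Corollary 1.** Let Assumption A1 hold.

(i) Let $\mathcal G$ be the ring $1\to2\to\dots\to n\to1$ with self-loops, and let $M$ have zero diagonal. Then $M$ is $\mathcal G$-convergent if and only if the Gauss–Seidel matrix $\widehat M_n\cdots\widehat M_1$ has spectral radius at most one.

(ii) If $\rho(|M|)\le1$, in particular if $\|M\|_\infty\le1$, then $M$ is $\mathcal G$-convergent if and only if all $|m_{ii}|<1$.

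(iii) If $M\ge0$, then $M$ is $\mathcal G$-convergent if and only if $\rho(M)<1$.

(iv) Let $A$ be symmetric with positive diagonal part $D$, and let $M=I-\omega D^{-1}A$. Then $M$ is $\mathcal G$-convergent if and only if $A$ is positive definite and $0<\omega<2$.

*Proof.* (i) Each $\widehat M_i$ is idempotent. A closed walk either stays at one node or winds around the ring. In the second case its product has the spectrum of a power of the Gauss–Seidel matrix.

(ii) If $\rho(|M|)<1$, all $\widehat M_i$ are nonexpansive in a weighted maximum norm. Apply this to $tM$ and let $t\uparrow1$ to obtain the walk condition.

(iii) Sufficiency follows from (ii), since $m_{ii}\le\rho(M)$. If $\rho(M)\ge1$, then $\lambda=\rho(M)>1$ because $H$ is nonsingular. For a Perron vector $v$ and a closed walk $\Gamma$ through all nodes, $\widehat M_\Gamma v\ge\lambda v$. So $\rho(\widehat M_\Gamma)>1$.

(iv) We use the Ostrowski–Reich argument [16]. The diagonal condition says $0<\omega<2$. Update $i$ then decreases the Hermitian form $x^*Ax$ by $\omega(2-\omega)|(Ax)_i|^2/a_{ii}$. This gives the walk condition when $A$ is positive definite.

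Conversely, a closed walk $\Gamma$ through all nodes strictly decreases the form at every $x\ne0$. So $\widehat M_\Gamma$ has no eigenvalue of modulus one. The walk condition then gives $\widehat M_\Gamma^{\,k}\to0$, and hence $x^*Ax>0$. ∎

## 4 Undecidability

**Theorem 2.** Fix $\zeta>0$ and an undirected graph $\mathcal G$ with self-loops that has a spanning tree with at least 592 leaves. No algorithm decides whether $M$ is $\mathcal G$-convergent, given a rational matrix $M$ with zero diagonal, $\rho(M)<1$ and $\|M\|_\infty\le1+\zeta$. For the same matrices, it is undecidable whether the set of all products of $\widehat M_1,\dots,\widehat M_n$ is bounded.

Blondel and Canterini [3] proved that it is undecidable whether a rational probabilistic automaton with two letters and 46 states accepts some word with probability strictly above a given rational threshold. Subtracting the threshold from the acceptance vector gives the following undecidable problem. Given rational $46\times46$ matrices $Y_1,Y_2$ and vectors $u,v$, all with entries in $[-1,1]$, decide whether $v^TY_wu>0$ for some product $Y_w$ of $Y_1,Y_2$. Call the instance *positive* if so, and *negative* otherwise.

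Put $N=48$ and define the $N\times N$ matrices
$$B_\ell=\operatorname{diag}(0,Y_\ell,0)\ \ (\ell=1,2),\qquad B_3=(0;u;0)\mathbf e_1^T,\qquad B_4=\mathbf e_N(0;v;0)^T .$$
The $(N,1)$ entry of a product of these matrices is zero unless the product is $B_4B_wB_3$ with $w$ a word in $\{1,2\}$. In that case it equals $v^TY_wu$.

Below, $C$ and the constants in $O(\cdot)$ are absolute. They do not depend on the instance, the update order, or any of the parameters.

### 4.1 The construction

We build an oscillator that keeps its amplitude only when its variables are updated in cyclic order. It also loses amplitude unless the remaining variables are updated at prescribed times. The permitted times encode a choice among the $B_\ell$, and the output of the resulting product is added to the amplitude.

The variables are a *clock* $z_1,\dots,z_{12}$, four *switches* $s_1,\dots,s_4$, and six *registers* $p,q,g_1,\dots,g_4$. A register $h$ consists of two vectors $h^+,h^-\in\mathbb R^N$, and we put $\tilde h=(h^+-h^-)/2$. There are $16+12N=592$ variables.

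Let $\pi_t=(z_t-z_{t+1})/2$, and let $\varepsilon,\eta>0$ be small rational numbers. The rows of $M$ are given by the following assignments, where a scalar added to a vector is added to every component:
$$\begin{aligned}
s_\ell&\leftarrow z_4,\\
g_\ell^\pm&\leftarrow5\pi_1+4\pi_6+s_\ell\pm\eta B_\ell(\tilde q-\eta\tilde p),\\
q^\pm&\leftarrow\pi_4\pm\eta\tilde p,\\
p^\pm&\leftarrow\pi_9\pm\eta\Big(\sum_\ell\tilde g_\ell+\pi_9\mathbf e_1\Big),\\
z_t&\leftarrow\frac1{11}\Big(\sum_{r<t}z_r-\sum_{r>t}z_r\Big)+\varepsilon F_t .
\end{aligned}\tag{6}$$
Here $F_t=0$ except for
$$\begin{aligned}
F_3&=\sum_{h\in q}(-h-z_2),& F_8&=\sum_{h\in p}(-h-z_7)-\eta\tilde p_N,\\
F_{11}&=\sum_\ell\sum_{h\in g_\ell}\Big(h-\frac{s_\ell}2-\frac{9z_{10}}2\Big),& F_{12}&=\sum_\ell4N(s_\ell-z_{10}).
\end{aligned}\tag{7}$$
In these sums, $h$ ranges over the $2N$ scalar variables of a register. The diagonal of $M$ is zero. No switch or register reads $z_3,z_8,z_{11}$ or $z_{12}$.

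A *run* is a sequence of single-variable updates applied to an initial vector. Suppose that the initial vector has maximum norm at most one and that $\|z\|_\infty\le1$ throughout. For small $\eta$, induction gives
$$\|z\|_\infty,\ |s_\ell|\le1,\qquad\|p^\pm\|_\infty,\ \|q^\pm\|_\infty\le1+C\eta,\qquad\|g_\ell^\pm\|_\infty\le10+C\eta\le11. \tag{8}$$
In particular, $|F_t|\le C$.

### 4.2 Ordered runs

A run is *ordered* if the clock variables are updated cyclically. Any other updates may occur in between. The update of $z_t$ in round $k$ is called *tick* $(k,t)$, or tick $T=12k+t$. The time from this tick to the next is *interval* $(k,t)$.

Let $a_T$ be $(-1)^k$ times the value written at tick $T$, and let $r_T=(-1)^kF_t$ at that tick. The initial clock values define $a_T$ at the preceding indices. Then
$$a_T=\frac1{11}\sum_{i=1}^{11}a_{T-i}+\varepsilon r_T .$$
Consequently,
$$\Phi_T:=\frac1{66}\sum_{i=0}^{10}(11-i)a_{T-i}\qquad\text{satisfies}\qquad\Phi_T-\Phi_{T-1}=\frac{\varepsilon r_T}6 . \tag{9}$$
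With $a_T'=a_T-a_{T-1}$, this reads $\sum_{i=0}^{10}(11-i)a'_{T-i}=11\varepsilon r_T$. By the Eneström–Kakeya theorem, the characteristic roots of this recurrence have modulus at most $10/11$. So, with $\lambda=0.95$ and $T>T_0$,
$$|a_T'|\le C\lambda^{T-T_0}\max_{0\le i\le9}|a'_{T_0-i}|+C\varepsilon\sum_{T_0<T'\le T}\lambda^{T-T'}|r_{T'}| . \tag{10}$$

If all $a_T$ equal one, then in interval $(k,t)$ the quantity $(-1)^k\pi_j$ is $1$ for $j=t$ and $0$ otherwise. The intended schedule is described by two conditions.

- **(S1)$_k$** The last update of each variable of $q$ before tick $(k,3)$ lies in interval $(k-1,4)$. The last update of each variable of $p$ before tick $(k,8)$ lies in interval $(k-1,9)$. Every switch is updated between ticks $(k,4)$ and $(k,12)$.
- **(S2)$_k$** Let $J_k$ be the set of $\ell$ for which $s_\ell$ is not updated between ticks $(k,4)$ and $(k,11)$. If $\ell\in J_k$, the last update of each variable of $g_\ell$ before tick $(k,11)$ lies in interval $(k,1)$. Otherwise it lies in interval $(k,6)$, and follows an update of $s_\ell$ made after tick $(k,4)$.

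Round $k$ is *regular* if (S1) holds for $k-1,k,k+1$ and (S2) holds for $k-1,k$.

Let $\xi_k$ be the value of $(-1)^k\tilde p$ at tick $(k+1,8)$. The contribution of $-\eta\tilde p_N$ to $r_{12k+8}$ is the *test*
$$\tau_k=\eta(\xi_{k-1})_N .$$
Let $\psi_T$ be $r_T$ with the test removed.

**Lemma 2.** In a regular round,
$$\xi_k=\eta^3\sum_{\ell\in J_k}B_\ell(\xi_{k-1}+\xi_{k-2})+\eta\alpha_k\mathbf e_1,\qquad\alpha_k=\frac{a_{12k+9}+a_{12k-2}}2 . \tag{11}$$
For small $\varepsilon$, any stretch of consecutive ticks within regular rounds satisfies
$$\sum|\psi_T|\le C\beta+\frac12\sum|\tau_k|, \tag{12}$$
where $\beta$ is the maximum of $|a_T'|$ over the 24 indices preceding the stretch.

*Proof.* By (S1) and (S2), the inputs of a register do not change while its relevant updates take place. So the two members of each pair read the same values.

In interval $(k,1)$ we have $\tilde p=(-1)^{k-1}\xi_{k-1}$ and $\tilde q=(-1)^k\eta\xi_{k-2}$. In interval $(k,6)$ we have $\tilde q=\eta\tilde p$. Hence, in interval $(k,9)$, the vector $(-1)^k\tilde g_\ell$ equals $\eta^2B_\ell(\xi_{k-1}+\xi_{k-2})$ for $\ell\in J_k$ and vanishes otherwise. This proves (11).

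The $\pm$ parts of (6) cancel in the sums in (7). Thus $\psi_T$ is a linear combination of $a_{T-1},\dots,a_{T-24}$ with bounded coefficients. It vanishes when these numbers all equal one. This is immediate for $p$, $q$ and the switches. For $g_\ell$, the two cases give
$$(5-1)+\tfrac12-\tfrac92=0,\qquad(4+1)-\tfrac12-\tfrac92=0 .$$
Therefore $|\psi_T|\le C\sum_{i=1}^{23}|a'_{T-i}|$. Summing and using (10), we get
$$\sum|\psi_T|\le C\beta+C\varepsilon\Big(\sum|\psi_T|+\sum|\tau_k|\Big),$$
which gives (12). ∎

### 4.3 Negative instances

**Lemma 3.** There are absolute constants $\theta>0$ and $C_0$ with the following property. Let the instance be negative and let $\varepsilon,\eta\le\theta$. If a finite ordered run satisfies (8) and all its $a_T$ lie in $[1-\theta,1]$, then $\sum_Tr_T\le C_0$.

*Proof.* We take $\theta$ sufficiently small. Incomplete rounds at the two ends contribute $O(1)$, so we consider complete rounds only. When discussing round $k$, we multiply all variables by $(-1)^k$.

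Call the summands in (7), other than the test, *terms*. There is one term for each register variable and each switch. Let $R_k^+$ and $R_k^-$ be the sums of their positive and negative parts in round $k$. Each test is $O(\theta)$.

*Step 1. We show that*
$$R_k^+\le\tfrac12R_{k-1}^-+C\theta. \tag{13}$$
By (8), the terms of $p$, $q$ and the switches are at most $C\theta$. Let $h$ be a variable of $g_\ell$, with terms $\phi$ in round $k$ and $\phi'$ in round $k-1$.

Suppose first that $h$ is not updated between ticks $(k-1,11)$ and $(k,11)$. Its two contributions then cancel, so
$$\phi+\phi'\le-8+O(\theta),\qquad\phi\le6+O(\theta). \tag{14}$$
Hence the positive part of $\phi$ is at most half the negative part of $\phi'$.

Suppose instead that $h$ is updated. Write the value of $s_\ell$ at tick $(k-1,12)$ as $-1+\Delta$, with $\Delta\ge0$. The term of this switch in round $k-1$ is $-4N\Delta+O(\theta)$. Later updates of $s_\ell$ write $-1+O(\theta)$ before tick $(k,4)$ and $1+O(\theta)$ after it.

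Let $s'$ and $s''$ be the values of $s_\ell$ at the last update of $h$ and at tick $(k,11)$. Up to errors $O(\theta)$, there are three cases.

| Last update of $h$ | Switch | Term |
|---|---|---|
| interval $(k,1)$ | $s'\le-1+\Delta$ | $\phi=\frac12+s'-\frac{s''}2\le\Delta-\frac{1+s''}2$ |
| interval $(k,6)$ | $s'\le s''$ | $\phi=s'-\frac{1+s''}2\le\frac{s'-1}2$ |
| any other interval | $s',s''\in[-1,1]$ | $\phi\le-3$ |

Thus $\phi\le\Delta+O(\theta)$. The updated variables of $g_\ell$ contribute at most $2N\Delta+O(\theta)$ to $R_k^+$. Up to $O(\theta)$, this is half the negative part of the preceding switch term. This proves (13).

*Step 2. Small losses force the schedule.* Call round $k$ *clean* if $R_k^-\le1/8$, and suppose that rounds $k-1$ and $k$ are clean.

At its two consecutive inspections in (7), each switch and each variable of $p$ and $q$ has modulus at least $3/4$, and its actual sign changes. So it was updated in between. Only the intervals listed in (S1)$_k$ can supply the required value. Hence (S1)$_k$ holds.

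By (14), every variable of $g_\ell$ is updated between its two inspections. Moreover, $\Delta\le1/8$. Since $\phi\ge-1/8$, the table leaves two possibilities. Either the last update is in interval $(k,1)$ and $s''<0$, or it is in interval $(k,6)$ and $s'>0$. This is (S2)$_k$.

Call round $k$ *good* if rounds $k-2,\dots,k+1$ are complete and clean. A good round is regular, and each of its terms is $O(\theta)$.

*Step 3. Summation.* Consider a maximal block of consecutive good rounds. Unroll (11) from the beginning of the block. The two initial vectors contribute a bounded, geometrically decaying sequence. The rest is a nonnegative combination of products of the $B_\ell$ applied to $\mathbf e_1$, because $\alpha_k>0$. Its last coordinate is nonpositive, since the instance is negative.

The positive parts of the tests therefore sum to at most $C\eta$, so
$$\sum\tau_k\le C\theta-\sum|\tau_k| .$$
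By (12) with $\beta\le\theta$, the whole block contributes at most $C\theta$ to $\sum r_T$.

Suppose that $L_0$ rounds are not clean. There are at most $L_0+1$ good blocks and at most $4L_0+3$ other rounds. By (13), each of these other rounds, except the first round of the run, contributes at most $\frac12R_{k-1}^--R_k^-+C\theta$. Here $R_{k-1}^-=O(\theta)$ if round $k-1$ is good. Otherwise $\frac12R_{k-1}^-$ is absorbed by half of the loss in round $k-1$. Altogether,
$$\sum_Tr_T\le C-\frac{L_0}{16}+C\theta(L_0+1),$$
which is bounded by an absolute constant when $\theta$ is small. ∎

**Lemma 4.** For $\varepsilon,\eta$ below an absolute constant, a negative instance gives a bounded set of products of the $\widehat M_i$.

*Proof.* Suppose that the products are unbounded. If two successive clock updates concern the same $z_t$, one of them can be deleted without changing the final vector. For $t\notin\{3,8,11,12\}$, the second rewrites the same value. For the other four indices, the first value is overwritten before it is read. So we may restrict attention to runs without such repetitions.

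By (8) and scaling, there is such a run with initial norm at most $1/2$ and with $\|z\|_\infty\le1$ throughout, whose last update writes $\pm1$ into a clock variable. Label this update $T_1=12k+t$, where $z_t$ is the variable and $(-1)^k$ is the value written.

For any clock state, define $a_{12k'+t'}(z)=(-1)^{k'}z_{t'}$, and define $\Phi_T(z)$ by (9). Note that $a_{T-12}(z)=-a_T(z)$. The last update writes a number of modulus one, so the eleven signed values that it averages are all at least $1-C\varepsilon$. Hence $\Phi_{T_1}\ge1-C\varepsilon$.

Put $\delta=\Lambda\varepsilon$, where $\Lambda$ is a large constant and $\varepsilon$ is so small that $\delta$ is small. We trace the run backwards. Let $z$ be the clock state just before the update labelled $T+1$, and suppose that $\Phi_T(z)\ge1-\delta$. Then
$$a_{T-i}(z)\ge1-66\delta\qquad(0\le i\le10). \tag{15}$$
There is an earlier clock update, because the initial norm is at most $1/2$. Let the latest one concern the index $T-j$ modulo 12, with $0\le j\le11$. Since there are no repetitions, $j\ne11$. If $1\le j\le10$, then
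$$a_{T-j}(z)=\frac1{11}\sum_{i=1}^{11}a_{T-j-i}(z)+O(\varepsilon)\le\frac{9+66\delta}{11}+C\varepsilon,$$
because the sum contains $a_{T-12}(z)=-a_T(z)$. This contradicts (15). So $j=0$, and we label that update $T$.

Continue until the first index $T_0$ with $\Phi_{T_0}<1-\delta$. The part of the run starting at tick $T_0+1$ is ordered. By (9), $\Phi_{T_0}\ge1-\delta-C\varepsilon$, so all its $a_T$ lie in $[1-C\delta,1]$. Also,
$$\sum_{T_0<T\le T_1}r_T=\frac6\varepsilon(\Phi_{T_1}-\Phi_{T_0})\ge6(\Lambda-C).$$
Choose $\Lambda$ so that the right-hand side exceeds $C_0$. Then choose $\varepsilon$ and $\eta$ so small that Lemma 3 applies. This is a contradiction. ∎

### 4.4 Positive instances

**Lemma 5.** For $\varepsilon,\eta$ below an absolute constant, a positive instance gives a product of the $\widehat M_i$ with spectral radius greater than one.

*Proof.* Choose $\ell_1=3,\ell_2,\dots,\ell_{L-1}\in\{1,2\},\ell_L=4$ so that $c=(B_{\ell_L}\cdots B_{\ell_1})_{N1}>0$. Extend this sequence periodically. Put $J_{2i}=\{\ell_i\}$, and $J_k=\emptyset$ for odd $k$. In round $k\ge1$, perform the ticks in order, and update

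- $g_\ell$ for $\ell\in J_k$ in interval 1;
- $q$, and $s_\ell$ for $\ell\notin J_k$, in interval 4;
- $g_\ell$ for $\ell\notin J_k$ in interval 6;
- $p$ in interval 9;
- $s_\ell$ for $\ell\in J_k$ in interval 11.

This run is periodic. Start it from the all-ones vector. The clock, the switches, $p$ and $q$ then hold the values corresponding to $a_T=1$ for $T\le12$ and $\xi_k=0$ for $k\le0$. So (11) and (12) hold from round 1 on, with $\beta=0$.

Put $\alpha_0=0$ and $\kappa=\eta^{3L+2}c>0$. By (11), all tests vanish except
$$\tau_{2(m+1)L+1}=\kappa(\alpha_{2mL}+\alpha_{2mL+1}),\qquad m\ge0. \tag{16}$$
Let $\Sigma_T$ be the sum of the tests up to tick $T$, and let $G_T=1+\varepsilon\Sigma_T/12$. We prove by induction that $a_T\ge G_T/2>0$.

If the earlier values of $a$ are positive, all tests up to tick $T$ are nonnegative. By (9) and (12),
$$G_{T'}\le\Phi_{T'}\le3G_{T'}\le3G_T\qquad(T'\le T).$$
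Let $\mu=\max_{T'\le T}|a_{T'}|$. Scaling (8) gives $|r_{T'}|\le C\mu$. Then (10) gives $|a_{T'}-\Phi_{T'}|\le C\varepsilon\mu$. For small $\varepsilon$ it follows that $\mu\le4G_T$, and then that $a_T\ge G_T/2$. This completes the induction.

The test in (16) is at least $\frac\kappa2a_T\ge\frac\kappa4G_T$, where $T$ is tick $(2mL+1,9)$. This tick comes after the preceding nonzero test. So every period multiplies $G$ by at least $1+\varepsilon\kappa/48$. The run grows exponentially, and the product over one period has spectral radius greater than one. ∎

### 4.5 Proof of Theorem 2

At $\varepsilon=\eta=0$, the matrix $M$ is independent of the instance and block triangular. One diagonal block is nilpotent. The other is the skew-symmetric clock matrix, whose squared Frobenius norm is $132/121$. Its nonzero eigenvalues occur in conjugate pairs, so its spectral radius is at most $\sqrt{66}/11<1$. Thus $\rho(M)<1$ for small $\varepsilon,\eta$, uniformly over instances. In particular, $I-M$ is nonsingular.

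Divide every register variable by 12. This diagonal similarity conjugates all the $\widehat M_i$ simultaneously, and it gives $\|M\|_\infty\le1+C\varepsilon$ for small $\eta$. We can therefore fix rational $\varepsilon,\eta$, independently of the instance, so that $\|M\|_\infty\le1+\zeta$ and Lemmas 4 and 5 apply. The matrix $M$ is then computable from the instance.

Place the 592 variables at distinct leaves of the spanning tree. Give every other node a zero row and a zero column in $M$. Updates at those nodes do not affect the 592 variables. Any two leaves are joined by a path whose interior contains no leaf. Hence every finite sequence of updates of these variables is induced by a closed walk in $\mathcal G$.

For a negative instance, all products are bounded by Lemma 4. They all have spectral radius at most one, so $M$ is $\mathcal G$-convergent by Theorem 1. For a positive instance, Lemma 5 gives a closed walk with $\rho(\widehat M_\Gamma)>1$. The products are then unbounded, and $M$ is not $\mathcal G$-convergent. Deciding either property would decide the automaton problem. ∎

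**Corollary 2.** For every graph in Theorem 2, there is a rational matrix $M$ for which DFIX converges under every constant admissible weight matrix, but diverges exponentially under some periodic admissible sequence.

*Proof.* Convergence for all constant admissible weights is a first-order statement over the reals, so it is decidable by Tarski's theorem. It follows from $\mathcal G$-convergence. By Theorem 2, it cannot be equivalent to $\mathcal G$-convergence on the matrices considered there. These matrices have zero diagonal, so a matrix separating the two properties violates the walk condition. Theorem 1 supplies the periodic sequence. ∎

## 5 Examples

Consider the ring $1\to2\to3\to1$ and the matrices
$$M'=\begin{pmatrix}0&-2&2\\-1&0&-1\\-2&-2&0\end{pmatrix},\qquad M''=\begin{pmatrix}0&-2&2\\1&0&0\\0&1&0\end{pmatrix}.$$

The first is a textbook example. It is nilpotent, so the centralized iteration terminates in three steps. Its Gauss–Seidel matrix has eigenvalues $0,2,2$. By Corollary 1(i) and Theorem 1, DFIX diverges for suitable admissible weights.

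The second has determinant $2$, so $\rho(M'')>1$ and the centralized iteration diverges. Its Gauss–Seidel matrix is nilpotent, so DFIX converges linearly for all admissible weights on the ring. Now make the link $2\to1$ available. The closed walk $(1,2)$ has eigenvalue $-2$, and the guarantee is lost. Adding a link can thus destroy convergence.

For $M=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, both the Jacobi and the Gauss–Seidel iterations oscillate forever from a generic starting point. DFIX nevertheless converges linearly, by Corollary 1(ii). The non-strict inequality in Theorem 1(c) is therefore essential.

Finally, the simple kriging systems in [8] have positive definite covariance matrices. By Corollary 1(iv), the relaxation parameters that work for all admissible weights are exactly those in $(0,2)$, regardless of the spectrum and the graph.

## 6 Conclusions

For a nonsingular system with one equation per node, convergence of DFIX under all admissible weights is determined by the diagonal of $M$ and by the relaxation orders that can be traced as closed walks in the network. This gives explicit exact tests for rings with zero diagonal, nonnegative iteration matrices, and symmetric systems with positive diagonal. On undirected graphs having a spanning tree with sufficiently many leaves, no general test exists. Undecidability begins arbitrarily close to the sufficient condition $\|M\|_\infty<1$ of [8].

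The rate in Theorem 1(b) comes from compactness and is not explicit. The necessity statement concerns worst-case weights, so a particular rule, such as Metropolis weights, may converge for more matrices. Decidability on undirected paths and cycles is not settled here.
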